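# Beating the Square-Root Rate with a Circulant Downsampled Matrix – A Lattice Seed Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** The binary embedding of Hsieh, Lu, and Pei downsamples $N$-dimensional data to $M$ dimensions, applies a circulant matrix, and keeps the signs. Downsampling is usually lossless on sparse data, yet with a Gaussian seed the angle error is still of order $M^{-1/2}$ or more. We ask how well the best seed can do. For every $\epsilon>0$ and prime $M+1$, we construct a deterministic seed whose mean absolute error is at most $C_\epsilon^K M^{-1+\epsilon}$ on $K$-sparse data and $C_\epsilon M^{-1/2+\epsilon}$ on arbitrary data. The computation cost remains $O(N+M\log M)$. A lower bound valid for all projection matrices shows that error $M^{-1+o(1)}$ is attainable exactly when $K=o(\log M)$.

## 1. Introduction

### 1.1 Background and Related Work

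A binary embedding $\mathbf x\mapsto \operatorname{sign}(\mathbf{Ax})$ estimates the angle between two vectors by the Hamming distance between their $M$-bit codes. A Gaussian matrix gives error of order $M^{-1/2}$ [2], and this order is optimal for general data [6]. Work on fast embeddings [3, 4, 5, 6] therefore aims to retain it at lower cost. See [7, 8] for recent fast quantized sketches. For sparse data, the guarantee of [9] covers all pairs simultaneously, again at the square-root rate.

Hsieh *et al.* [1] proposed $\mathbf A=\mathbf D\Phi\mathbf R$, where $\mathbf R$ is a random signed permutation, $\Phi$ downsamples, and $\mathbf D$ is an $M\times M$ circulant matrix with a Gaussian seed. They showed that the nonzero entries of a $K$-sparse vector rarely collide when $K\ll\sqrt M$. The error then usually comes from $\mathbf D$ alone. This suggests a question: **can a different seed turn sparsity into higher accuracy, and up to what sparsity?**

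The closest result we know concerns data in a known $K$-dimensional subspace. Building on Blümlinger [11], Bilyk and Lacey [10] showed that the best uniform error of $M$ hyperplanes is $M^{-1/2-1/(2K-2)}$, up to a logarithmic factor and constants depending on $K$. Mean error can behave differently from uniform error, as Beck and Chen [12] and Chen and Travaglini [13] showed for half-spaces under Lebesgue measure. Their point sets are grids, whereas angle estimation requires normals that imitate a rotation-invariant law.

### 1.2 Contributions of This Paper

We keep the scheme of [1] and change only its seed. The results are as follows.

(i) On $K$-sparse data with unknown support, the mean error is at most $C_\epsilon^KM^{-1+\epsilon}$ (Theorem 1). For fixed $K$, accuracy $\delta$ thus costs $\delta^{-1-o(1)}$ bits instead of $\delta^{-2}$.

(ii) The same seed has mean error at most $C_\epsilon M^{-1/2+\epsilon}$ on all data (Theorem 2).

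(iii) Every random matrix has mean error at least $c_\epsilon M^{-1}\min\{e^{c_\epsilon K},M^{1/2-\epsilon}\}$ on some $K$-sparse pair (Theorem 3). So the exponential dependence on $K$ is necessary, and the scale at which sparsity stops improving the exponent is $\log M$.

Several ingredients are borrowed. Primitive roots give lattice rules a circulant structure [14], and Dick *et al.* [15] factor the node matrix of such a rule into a circulant matrix and a selection matrix. We read that factorization backwards. Averaging over random lattice rules is a standard device [16]. Writing a Gaussian as a mixture of simple functions of uniform variables is the composition method [17]. That $e^{\mathrm i\lambda F}$ has a small Fourier norm for piecewise linear $F$ is classical [18]. The main new step is a seed that has this property and is also Gaussian to accuracy nearly $1/M$ (Lemma 2).

## 2. Notations

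The rows of $\mathbf A$ are $\mathbf a^j$, and $\operatorname{sign}(0)=1$. For nonzero $\mathbf x,\mathbf y$ at angle $\theta$, let $\mathcal H_M(\mathbf x,\mathbf y)$ be the fraction of rows with $\operatorname{sign}\langle \mathbf a^j,\mathbf x\rangle\ne\operatorname{sign}\langle \mathbf a^j,\mathbf y\rangle$. We say that such rows *separate* the pair. A standard Gaussian row separates it with probability $\theta/\pi$. Put
$$\operatorname{err}(\mathbf x,\mathbf y)=|\mathcal H_M(\mathbf x,\mathbf y)-\theta/\pi|.$$

A vector is $K$-sparse if it has at most $K$ nonzero entries. $Z$ is a standard normal variable, and $\{v\}$ is the fractional part of $v$. We fix $0<\epsilon<1/2$ and set $\eta=\epsilon/4$. Positive constants $C,c$ depend only on $\epsilon$ and may change between occurrences.

For $f:\mathbb F_p^n\to\mathbb C$ and $0<\zeta\le1/2$, define
$$\hat f(\mathbf h)=p^{-n}\sum_{\mathbf u}f(\mathbf u)e^{-2\pi \mathrm i\,\mathbf h\cdot\mathbf u/p},\qquad [f]_\zeta=\|\hat f\|_{\ell^{1/(1-\zeta)}}.$$
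This norm decreases with $\zeta$ and is multiplicative under tensor products. Young's convolution inequality reads
$$[f_1f_2]_{\zeta_1+\zeta_2}\le[f_1]_{\zeta_1}[f_2]_{\zeta_2}.\tag{1}$$

## 3. Proposed Method

We construct the seed and then analyze it, first on sparse data and then on arbitrary data. In this section $p=M+1$ is an odd prime, data have unit norm, and $M$ divides $N$ (pad with zeros if necessary).

### 3.1 Construction of Seed Vector

As in [1], $\mathbf{Re}_i=\chi_i\mathbf e_{\sigma(i)}$, where the permutation $\sigma$ and the signs $\chi_i$ are uniform and independent. Also, $\Phi\mathbf e_l=\mathbf e_{l\bmod M}$ and $(\mathbf D)_{j,k}=d_{(k-j)\bmod M}$.

Choose a primitive root $g$ modulo $p$ and a function $F:\mathbb F_p\to\mathbb R$, and take the seed $d_k=F(g^k)$. Then
$$(\mathbf A)_{j,i}=\chi_iF(sz_i),\qquad s=g^{-j},\quad z_i=g^{\sigma(i)}.\tag{2}$$
As $j$ varies, $s$ runs through $\mathbb F_p^*$. The rows are therefore images of the nonzero points of a lattice rule, whose generating vector $\mathbf z$ is drawn by $\Phi\mathbf R$.

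To choose $F$, we decompose the Gaussian law. Let $r=\lceil4/\eta\rceil$, and let $U_{(j)}$ be the $j$th smallest of $r$ independent uniform variables on $[0,1]$.

**Lemma 1.** *The law of $Z$ is a mixture of the laws of $b_k+c_kU_{(j_k)}$, $k\ge1$, with $0<c_k\le1$ and weights $m_1\ge m_2\ge\dots>0$ satisfying $\sum_km_k^{\eta/4}<\infty$.*

*Proof.* The density of $U_{(j)}$ is $rP_j$, where $P_j(v)=\binom{r-1}{j-1}v^{j-1}(1-v)^{r-j}$. These polynomials sum to $1$ and form a basis of the polynomials of degree less than $r$. Choose $\delta\in(0,1)$ so that every such polynomial bounded by $2\delta$ on $[0,1]$ has coefficients of modulus at most $1/4$ in this basis.

Call $f$ *admissible* if $|f-1|\le\delta$ and $|f^{(r)}|\le\delta$ on $[0,1]$. Its Taylor polynomial $P$ of degree $r-1$ at $1/2$ satisfies $|f-P|\le2^{-r}\delta$. Write
$$f=(P-2^{-r})+2^{-r}\tilde f,\qquad \tilde f=1+2^r(f-P).$$
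The coefficients of $P-2^{-r}$ lie in $[1/4,5/4]$. Moreover, $\tilde f(v/2)$ and $\tilde f((1+v)/2)$ are admissible, so we can repeat the step on both halves. The remainder tends uniformly to zero. Round $n\ge0$ produces $r2^n$ positive components, each of mass at most $2^{-(r+1)n}$. Since $(r+1)\eta/4>1$, the $(\eta/4)$th powers of all these masses sum to at most $C$.

Let $\varphi$ be the normal density. Cut each $[l,l+1]$, $l\in\mathbb Z$, into $Q(1+|l|)$ equal intervals $[b,b+h]$. Then $|bh|\le1/Q$ and $h\le1/Q$. For a large constant integer $Q$, every function
$$\varphi(b+hv)/\varphi(b)=\exp(-bhv-h^2v^2/2)$$
is admissible. Decompose each one and transfer it back to $[b,b+h]$, which multiplies its masses by $h\varphi(b)$. The sum of $(h\varphi(b))^{\eta/4}$ over all intervals is finite. Sorting the components by mass finishes the proof. ∎

We use the good lattice point theorem of Korobov and Hlawka [19, Ch. 5]. It provides $a_1,\dots,a_r\in\mathbb F_p$ such that the fraction of the points
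$$\big(u/p,\{a_1u/p\},\dots,\{a_ru/p\}\big),\qquad 0\le u<p,\tag{3}$$
in any axis-parallel box in $[0,1)^{r+1}$ differs from its volume by at most $C(\log p)^{r+1}/p$.

Partition $[0,1)$, from left to right, into half-open intervals $I_k$ of lengths $m_k$. For $u/p\in I_k$, define
$$F(u)=b_k+c_k\cdot\big(\text{the }j_k\text{th smallest of }\{a_1u/p\},\dots,\{a_ru/p\}\big).\tag{4}$$
The seed depends only on $M$ and $\epsilon$ and is computed once. Embedding a vector has the same computation and storage costs as in [1].

**Lemma 2.** *The function $F$ has the following properties.*

*(a) $|F|\le B:=C\sqrt{\log p}$, where we may assume $B\ge2\sqrt{\log p}$.*

*(b) For $u$ uniform on $\mathbb F_p$ or on $\mathbb F_p^*$, and every interval $J$,*
$$|\Pr(F(u)\in J)-\Pr(Z\in J)|\le\kappa:=Cp^{-1+\eta}.$$

*(c) $[e^{\mathrm i\lambda F}]_\eta\le C$ for every real $\lambda$.*

*Proof.* Let $I_L$ contain $1-1/p$. Only indices $k\le L$ occur in (4), and
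$$\sum_{k>L}m_k<\frac1p\le\sum_{k\ge L}m_k\le Cm_L^{1-\eta/4}.$$
Hence $m_L\ge cp^{-2}$ and $L\le Cm_L^{-\eta/4}\le Cp^{\eta/2}$. For $k\le L$, the interval $[b_k,b_k+c_k]$ has Gaussian measure at least $m_k\ge cp^{-2}$. This proves (a).

The event $\{u/p\in I_k,\ F(u)\le v\}$ says that the first coordinate of (3) lies in $I_k$ and at least $j_k$ of the others are at most $(v-b_k)/c_k$. This describes a disjoint union of at most $2^r$ boxes, of total volume $m_k\Pr(b_k+c_kU_{(j_k)}\le v)$. Summing over $k\le L$, the two distribution functions differ by at most $CL(\log p)^{r+1}/p$. Removing $u=0$ costs $O(1/p)$. This proves (b).

For (c), let $f(u)=e^{\mathrm i\mu u}$ on $n$ consecutive integers of $\{0,\dots,p-1\}$, and $f=0$ elsewhere. Summing a geometric series gives $|\hat f(h)|\le\min\{n/p,1/(2t_h)\}$, where $t_h$ is the distance from $h$ to $p\mu/2\pi$ modulo $p$. Consequently,
$$[f]_\zeta\le C_\zeta(n/p)^\zeta\quad\text{uniformly in }\mu.\tag{5}$$

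The sawtooth $u/p$ has Fourier coefficients $O(1/(1+|h|))$ for $|h|<p/2$. A nonzero dilation of $u$ only permutes Fourier coefficients. Thus $\{au/p\}$ and $e^{\mathrm i\mu\{au/p\}}$ have $[\cdot]_\zeta\le C_\zeta$ for all $a,\mu$. So do the comparisons
$$\mathbf 1\big[\{au/p\}<\{a'u/p\}\big]=\{(a-a')u/p\}-\{au/p\}+\{a'u/p\}$$
and their complements.

Split according to the ordering of the $r$ fractional parts, breaking ties by index. Then $e^{\mathrm i\lambda F}\mathbf 1[u/p\in I_k]$ is a sum of $r!$ terms. Up to a unimodular constant, each term is a product of $\mathbf 1[u/p\in I_k]$, of $r-1$ comparisons, and of one factor $e^{\mathrm i\lambda c_k\{a_lu/p\}}$. Apply (1), with index $\eta/2$ for the first factor and $\eta/(2r)$ for the others. By (5),
$$[e^{\mathrm i\lambda F}]_\eta\le C\sum_{k\le L}(m_k+1/p)^{\eta/2}\le C(1+Lp^{-\eta/2})\le C.\qquad ∎$$

### 3.2 Angle-Preserving Property for Sparse Data

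The proof has two steps. We reduce the Hamming distance to the empirical characteristic function
$$\Gamma(\mathbf w)=\frac1M\sum_je^{\mathrm i\langle\mathbf a^j,\mathbf w\rangle},$$
and then estimate $\Gamma$ as an average along a random line.

**Lemma 3.** *Let $\mathbf A$ be a random matrix, $\boldsymbol\xi$ a random vector, $T\ge2$, and $V\ge1$. Suppose that*
$$E\big|\Gamma(\mathbf w)-Ee^{\mathrm i\langle\boldsymbol\xi,\mathbf w\rangle}\big|\le\Delta$$
*for all $\mathbf w\in\operatorname{span}(\mathbf x,\mathbf y)$ with $\|\mathbf w\|_2\le8T\log T$. For $\mathbf v\in\{\mathbf x,\mathbf y\}$, suppose that $E|\langle\boldsymbol\xi,\mathbf v\rangle|$ and all $E|\langle\mathbf a^j,\mathbf v\rangle|$ are at most $V$, and that $Ee^{-T^2\langle\boldsymbol\xi,\mathbf v\rangle^2/2}\le\beta$. Then*
$$E\big|\mathcal H_M(\mathbf x,\mathbf y)-\Pr(\boldsymbol\xi\text{ separates }\mathbf x,\mathbf y)\big|\le C(\Delta\log^2T+\beta+V/T).$$

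*Proof.* Put $S(v)=2\Pr(Z\le v)-1$ and $S_T(v)=S(Tv)-S(v/T)$. Then $|S_T|\le1$ and
$$|\operatorname{sign}v-S_T(v)|\le e^{-T^2v^2/2}+|v|/T.$$
Since $e^{-T^2v^2/2}=Ee^{\mathrm iTZv}$ and $\Pr(|Z|>4\log T)\le T^{-2}$, we have
$$E\frac1M\sum_je^{-T^2\langle\mathbf a^j,\mathbf v\rangle^2/2}\le\beta+\Delta+2T^{-2}.\tag{6}$$
The separation indicator is $\frac12(1-\operatorname{sign}\langle\cdot,\mathbf x\rangle\operatorname{sign}\langle\cdot,\mathbf y\rangle)$. Replacing both signs by $S_T$, for the rows and for $\boldsymbol\xi$, thus costs at most $C(\beta+\Delta+V/T)$.

Finally, $S_T(v)=\int e^{\mathrm i\lambda v}\nu(\lambda)\,d\lambda$ with
$$\nu(\lambda)=\frac{e^{-\lambda^2/(2T^2)}-e^{-\lambda^2T^2/2}}{\pi\mathrm i\lambda}.$$
Here $\|\nu\|_1=(4/\pi)\log T$, and $|\lambda|>4T\log T$ contributes $O(T^{-2})$ to this norm. Integrate the hypothesis at $\mathbf w=\lambda\mathbf x+\mu\mathbf y$ against $|\nu(\lambda)\nu(\mu)|$, using the trivial bound $2$ on the tails. ∎

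**Lemma 4.** *For $f:\mathbb F_p^n\to\mathbb C$ and $\mathbf z$ uniform on $\mathbb F_p^n$,*
$$E\Big|\frac1M\sum_{s\ne0}f(s\mathbf z)-\hat f(\mathbf 0)\Big|\le(2/p)^{1-2\eta}[f]_\eta.$$

*Proof.* Consider the linear map from $\hat f$ to the function of $\mathbf z$ inside the absolute value. It sends the trivial character to zero. It sends the character of frequency $\mathbf h\ne\mathbf0$ to the function equal to $1$ where $\mathbf h\cdot\mathbf z=0$ and to $-1/M$ elsewhere. Its $\ell^1\to L^1$ norm is therefore $2/p$. Its $\ell^2\to L^2$ norm is at most $1$, by Parseval's identity and dilation invariance. By the Riesz–Thorin theorem, its $\ell^q\to L^q$ norm at $1/q=1-\eta$ is at most $(2/p)^{1-2\eta}$. ∎

**Theorem 1.** *With the seed (4), all $K$-sparse $\mathbf x,\mathbf y\in\mathbb R^N$ satisfy*
$$E\operatorname{err}(\mathbf x,\mathbf y)\le C^KM^{-1+\epsilon}.$$

*Proof.* Restrict to the $n\le2K$ coordinates in the union of the supports, and condition on the signs $\chi_i$. Each value of $(z_i)$ has probability at most
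$$\frac{(N/M)^n}{N(N-1)\cdots(N-n+1)}\le(e/M)^n\le5^np^{-n}.$$

Let $\xi_i=\chi_iF(u_i)$, with $u_i$ independent and uniform on $\mathbb F_p$. For $f(\mathbf u)=\prod_ie^{\mathrm iw_i\chi_iF(u_i)}$, Eq. (2) and Lemma 2(c) give
$$\Gamma(\mathbf w)=\frac1M\sum_{s\ne0}f(s\mathbf z),\qquad \hat f(\mathbf0)=Ee^{\mathrm i\langle\boldsymbol\xi,\mathbf w\rangle},\qquad[f]_\eta\le C^n.$$
By Lemma 4, we may take $\Delta=C^KM^{-1+2\eta}$ in Lemma 3.

Now replace the coordinates of $\boldsymbol\xi$ by Gaussians one at a time. As a function of one coordinate, the separation event is an interval or the complement of an interval. Lemma 2(b) therefore gives
$$|\Pr(\boldsymbol\xi\text{ separates }\mathbf x,\mathbf y)-\theta/\pi|\le n\kappa.$$
Likewise, $e^{-T^2\langle\boldsymbol\xi,\mathbf v\rangle^2/2}$ takes values in $[0,1]$, and its superlevel sets in each coordinate are intervals. So we may take $\beta=1/T+n\kappa$. Lemma 3 with $T=M$ and $V=B\sqrt K$ proves the theorem. ∎

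Using the median of blockwise distances, as in [6], extends the guarantee to all sparse pairs at once.

**Corollary 1.** *Take an odd number $L\ge CK\log N$ of independent copies of $\mathbf R$. With probability at least $1-e^{-cL}$, the median of the $L$ normalized Hamming distances is within $C^KM^{-1+\epsilon}$ of $\theta/\pi$ for every $K$-sparse pair.*

*Proof.* On the unit sphere of each support of size $K$, take a net of mesh $1/(MB\sqrt K)$. There are at most $e^{CK\log N}$ pairs of net points. Moving a net point $\mathbf v$ within its cell changes only bits with $|\langle\mathbf a^j,\mathbf v\rangle|\le1/M$, and changes angles by $O(1/M)$. By (6) with $T=M$ and Theorem 1, the supremum of the error over a pair of cells has mean at most $C^KM^{-1+\epsilon}$.

Each block exceeds four times this bound with probability at most $1/4$. By Hoeffding's inequality, at least half the blocks do so with probability at most $e^{-L/8}$. A union bound finishes the proof. ∎

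After adjusting $\epsilon$, uniform accuracy $\delta$ costs $C^K\delta^{-1-\epsilon}\log N$ bits. With the plain Hamming distance, uniform accuracy requires $\Omega_K(\delta^{-2+2/K})$ hyperplanes [10].

### 3.3 Angle-Preserving Property without Sparsity

A seed designed for sparse data might fail on dense data. To exclude this, we need an estimate for random permutations and an estimate for the autocorrelation of the seed.

**Lemma 5.** *Let $\psi_i:\{0,\dots,N-1\}\to[-1,1]$, $0\le i<N$, have means $\mu_i$ and oscillations $o_i=\max\psi_i-\min\psi_i$. Then*
$$\Big|E\prod_i\psi_i(\sigma(i))-\prod_i\mu_i\Big|\le\frac1N\Big(\sum_io_i\Big)^2,\tag{7}$$
$$\Big|E\prod_i\psi_i(\sigma(i))\Big|\le\prod_i\Big(\frac1N\sum_l\psi_i(l)^2\Big)^{1/2}.\tag{8}$$

*Proof.* Inequality (8) is the permanent inequality of Carlen, Lieb, and Loss [20].

For (7), put $\Pi_k(\sigma)=\prod_{i<k}\psi_i(\sigma(i))$. Let $J$ be an independent uniform index, and obtain $\sigma'$ by exchanging the values of $\sigma$ at $k$ and $J$. Then $\sigma'$ is uniform, and $\sigma(J)$ is uniform and independent of $\sigma$. Hence
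$$E\Pi_{k+1}-\mu_kE\Pi_k=E\big[(\Pi_k(\sigma')-\Pi_k(\sigma))(\psi_k(\sigma(J))-\mu_k)\big].$$
The right side has modulus at most $o_k\sum_{i<k}o_i/N$. Telescoping over $k$ gives (7). ∎

For $u$ uniform on $\mathbb F_p^*$ and $s\in\mathbb F_p^*$, define
$$\phi(\lambda)=Ee^{\mathrm i\lambda F(u)},\qquad \ell(\lambda)=\min(\lambda^2,1),$$
$$\rho_\lambda(s)=E\cos\big(\lambda(F(u)-F(su))\big)-|\phi(\lambda)|^2.$$

**Lemma 6.** *We have $\sum_s\rho_\lambda(s)=0$ and $\big(\sum_s\rho_\lambda(s)^2\big)^{1/2}\le CB^2\ell(\lambda)$.*

*Proof.* The vector-valued function $\lambda\mapsto e^{\mathrm i\lambda F}$ is an exponential sum with frequencies in $[-B,B]$. By Lemma 2(c), it is bounded in the norm $[\cdot]_{1/4}$. Bernstein's inequality $\sup|f'|\le B\sup|f|$, applied to each linear functional of it, gives
$$[e^{\mathrm i\lambda F}-1]_{1/4}\le CB\sqrt{\ell(\lambda)}.$$

Set $G=e^{\mathrm i\lambda F}-\phi(\lambda)$ on $\mathbb F_p^*$ and $G(0)=0$. This differs from $e^{\mathrm i\lambda F}-1$ by a constant and a multiple of $\mathbf 1[u=0]$, both with coefficients at most $2B\sqrt{\ell(\lambda)}$ in modulus. Thus $[G]_{1/4}\le CB\sqrt{\ell(\lambda)}$. Also $\hat G(0)=0$, and
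$$\rho_\lambda(s)=\frac1M\operatorname{Re}\sum_uG(u)\overline{G(su)}=\frac pM\operatorname{Re}\sum_{h\ne0}\hat G(h)\overline{\hat G(h/s)}.$$
The first expression sums to zero over $s$. The second is a convolution on $\mathbb F_p^*$, so Young's inequality $\|f_1*f_2\|_2\le\|f_1\|_{4/3}\|f_2\|_{4/3}$ gives the bound. ∎

**Theorem 2.** *With the same seed, all $\mathbf x,\mathbf y\in\mathbb R^N$ satisfy $E\operatorname{err}(\mathbf x,\mathbf y)\le CM^{-1/2+\epsilon}$.*

*Proof.* We may assume that $M$ is large. Apply Lemma 3 with $\boldsymbol\xi$ standard Gaussian, $T=\sqrt M$, and $\beta=1/T$. The random signs allow $V=B$. It remains to show that
$$E\big|\Gamma(\mathbf w)-e^{-\|\mathbf w\|_2^2/2}\big|\le CM^{-1/2+2\eta}\quad\text{for }\|\mathbf w\|_2\le W:=4\sqrt M\log M.\tag{9}$$

Let $\mathcal D$ be the difference between the distribution functions of $F(u)$ and $Z$. Lemma 2(a,b) gives $\int(1+|v|)|\mathcal D(v)|\,dv\le C\kappa B^2$. Put $\gamma=C\kappa B^2W=O(M^{-1/2+\eta}\log^2M)$. Integration by parts shows that, for $|\lambda|\le2W$,
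$$|\operatorname{Re}\phi(\lambda)-e^{-\lambda^2/2}|\le\gamma\ell(\lambda),\qquad(\operatorname{Im}\phi(\lambda))^2\le\gamma^2\ell(\lambda).\tag{10}$$
In particular, $1-|\phi(\lambda)|^2\ge\ell(\lambda)/2$ in this range.

Write $\Lambda=\sum_i\ell(w_i)$ and $\rho^*(s)=\sum_i(|\rho_{w_i}(s)|+|\rho_{2w_i}(s)|)$. By Lemma 6,
$$\sum_s\rho^*(s)^2\le CB^4\Lambda^2.\tag{11}$$
Since $s\mathbf z$ has the same law as $\mathbf z$, averaging over the signs gives
$$E\Gamma=E\prod_i\cos(w_iF(z_i)),\qquad E|\Gamma|^2=\frac1M\sum_sE\prod_i\cos\big(w_i(F(z_i)-F(sz_i))\big).\tag{12}$$

*Case 1: $\Lambda\le16\log M$.* The $i$th factor of either product has oscillation at most $2B^2\ell(w_i)$. By (7), up to errors $O(B^4\Lambda^2/M)$, the two quantities in (12) equal
$$\prod_i\operatorname{Re}\phi(w_i)\qquad\text{and}\qquad\frac1M\sum_s\prod_i\big(|\phi(w_i)|^2+\rho_{w_i}(s)\big).$$
Expand the last product to first order in the $\rho_{w_i}(s)$. The linear terms sum to zero over $s$. The remainder is at most $\rho^*(s)^2$ in modulus, because every factor stays in $[-1,1]$ along the segment of expansion. By (11), $E|\Gamma|^2=\prod_i|\phi(w_i)|^2+O(B^4\Lambda^2/M)$. Now (10) gives
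$$\operatorname{Var}\Gamma\le\gamma^2\Lambda+CB^4\Lambda^2/M,\qquad|E\Gamma-e^{-\|\mathbf w\|_2^2/2}|\le\gamma\Lambda+CB^4\Lambda^2/M.$$
These bounds imply (9).

*Case 2: $\Lambda>16\log M$.* In the second product of (12), the $i$th factor has mean square
$$\tfrac12\big(1+|\phi(2w_i)|^2+\rho_{2w_i}(s)\big)\le\exp\big(-\ell(w_i)/4+|\rho_{2w_i}(s)|/2\big).$$
By (8), the term indexed by $s$ is at most $\min\{1,e^{-\Lambda/8+\rho^*(s)/4}\}$. By (11), at most $CB^4$ values of $s$ have $\rho^*(s)>\Lambda/4$. Thus
$$E|\Gamma|^2\le CB^4/M+e^{-\Lambda/16}\le CB^4/M.$$
Since also $e^{-\|\mathbf w\|_2^2/2}\le e^{-\Lambda/2}\le1/M$, (9) follows. ∎

## 4. Optimality and Comparisons

### 4.1 Lower Bound for All Projection Matrices

The next result allows any $M$ and any matrix, even one designed with knowledge of the support. The idea is to test nearby pairs, which only about $n$ rows separate. When $K$ is large compared with $\log n$, the number of separating rows must fluctuate by nearly $\sqrt n$.

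**Theorem 3.** *For $2\le K\le N$ and every random matrix $\mathbf A\in\mathbb R^{M\times N}$,*
$$\sup_{\mathbf x,\mathbf y\ K\text{-sparse}}E\operatorname{err}(\mathbf x,\mathbf y)\ge\frac cM\min\{e^{cK},M^{1/2-\epsilon}\}.$$

*Proof.* Let $\mathcal E$ be $M$ times the supremum. A pair at angle $\pi/(2M)$ shows that $\mathcal E\ge1/2$. It therefore suffices to find constants $c_0,n_0$ such that $\mathcal E\ge n^{1/2-\epsilon}$ for every real $n$ with $n_0\le n\le\min(M,e^{c_0K})$. We may assume $\mathcal E\le\sqrt n$.

*Step 1: the test pairs.* Restrict to the first $K$ coordinates, and put $k=K-1$ and $\tau=n/(M\sqrt k)$. Let $\mathbf v$ be uniform on the unit sphere and $\mathbf g$ standard Gaussian in $\mathbf v^\perp$. Independently, let $\Pr(\varrho>t)=e^{-t^2/2}$ for $t\ge0$. Use the pair $\varrho\mathbf v\pm\tau\mathbf g$, and fix a realization of $\mathbf A$ whose average error on it is at most $\mathcal E/M$.

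For a nonzero row $\mathbf a$ with projection $\mathbf a^\perp$ onto $\mathbf v^\perp$, put
$$\mathbf b=\frac{\mathbf a^\perp}{\|\mathbf a^\perp\|_2},\qquad s=\frac{|\langle\mathbf a,\mathbf v\rangle|}{\tau\|\mathbf a^\perp\|_2}.$$
Almost surely, the row separates the pair exactly when $|\langle\mathbf b,\mathbf g\rangle|>\varrho s$. Over $\varrho$, this has probability $\psi_s(\langle\mathbf b,\mathbf g\rangle)$, where $\psi_s(z)=1-e^{-z^2/(2s^2)}$. Hence
$$f_{\mathbf v}(\mathbf g):=M\,E_\varrho(\mathcal H_M-\theta/\pi)=\sum_j\psi_{s_j}(\langle\mathbf b_j,\mathbf g\rangle)-M\,E_*\psi_{s_*}(\langle\mathbf b_*,\mathbf g\rangle).\tag{13}$$
The sum is over the nonzero rows, and $(s_*,\mathbf b_*)$ comes from an independent Gaussian row. Norms of $f_{\mathbf v}$ are taken over $\mathbf g$. With $X=\|f_{\mathbf v}\|_1$, we have $E_{\mathbf v}X\le\mathcal E$.

The direction $\mathbf b_*$ is uniform and independent of $s_*$. The variable $ns_*/M$ is the modulus of a Student variable with $k$ degrees of freedom. Its density is at most $1$ everywhere and at least $1/\pi$ on $[0,1]$. So, for any function $h\ge0$,
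$$\frac n\pi\int_0^1h\le M\,Eh(s_*)\le n\int_0^\infty h.\tag{14}$$
As $\mathbf v$ varies, each $s_j$ has the law of $s_*$.

*Step 2: crude estimates.* Put $\omega(s)=1/(1+s^2)$. Then $E\psi_s(Z)=1-s/\sqrt{1+s^2}$ lies between $\omega(s)/2$ and $\omega(s)$. Also, $\|\psi_s(Z)\|_2\le2\omega(s)$, and (14) gives $M\,E\omega(s_*)\le2n$. Averaging (13) over $\mathbf g$, and then applying the triangle inequality in $L^2$, yields
$$\sum_j\omega(s_j)\le4n+2X,\qquad\|f_{\mathbf v}\|_2\le12n+4X.\tag{15}$$
If $M_0$ rows vanish, averaging (13) over $\mathbf v$ as well gives $cnM_0/M\le\mathcal E$. For large $n_0$, at least half the rows are thus nonzero.

*Step 3: one Hermite degree.* Let $t\ge2$ be even, let $h_t$ be the normalized Hermite polynomial, and let $\mathcal P_t$ be the projection onto Gaussian chaos of degree $t$. The identity $Eh_t(aZ)=\beta_t(a^2-1)^{t/2}$ holds with $\beta_t=(t-1)!!/\sqrt{t!}\ge t^{-1/2}$. It gives
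$$E[\psi_s(Z)h_t(Z)]=(-1)^{t/2+1}\beta_tw(s),\qquad w=\sqrt{1-\omega}\;\omega^{t/2}\le\omega.$$
The sign of this coefficient does not depend on $s$.

For unit vectors, $E[h_t(\langle\mathbf b,\mathbf g\rangle)h_t(\langle\mathbf b',\mathbf g\rangle)]=\langle\mathbf b,\mathbf b'\rangle^t\ge0$. For independent uniform directions in dimension $k$, the mean of this quantity is at most $(t/k)^{t/2}$. Applying these facts to the two parts of (13) gives
$$\|\mathcal P_tf_{\mathbf v}\|_2\ge\beta_t\big(\sqrt Y-2n(t/k)^{t/4}\big),\qquad Y=\sum_jw(s_j)^2.\tag{16}$$

On $[0,t^{-1/2}]$ we have $w(s)^2\ge s^2/4$, so (14) gives $E_{\mathbf v}Y\ge cnt^{-3/2}$. By (15), $Y\le4n+2X$. Therefore
$$E_{\mathbf v}\sqrt Y\ge\frac{E_{\mathbf v}\min(Y,4n)}{2\sqrt n}\ge\frac{E_{\mathbf v}(Y-2X)}{2\sqrt n}\ge c\sqrt n\,t^{-3/2}-1.\tag{17}$$

*Step 4: return to mean error.* Gaussian hypercontractivity [21, Ch. 5] gives $\|\mathcal P_tf\|_2\le(q-1)^{-t/2}\|f\|_q$ for $1<q\le2$. Take $1/q=1-\eta/2$, so that $\|f\|_q\le\|f\|_1^{1-\eta}\|f\|_2^\eta$. By (15), Hölder's inequality, and $\mathcal E\ge1/2$,
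$$E_{\mathbf v}\|\mathcal P_tf_{\mathbf v}\|_2\le(2/\eta)^{t/2}\mathcal E^{1-\eta}(16n)^\eta\le C(2/\eta)^{t/2}n^\eta\mathcal E.\tag{18}$$

Put $\alpha=2\eta/\log(2/\eta)$, and let $t$ be the least even integer with $t\ge\alpha\log n$. Then $(2/\eta)^{t/2}\le Cn^\eta$. For small $c_0$ and large $n_0$, we have $t/k\le e^{-4/\alpha}$, and hence $(t/k)^{t/4}\le1/n$. Combining (16)–(18), and enlarging $n_0$ if necessary,
$$\mathcal E\ge c\,n^{1/2-2\eta}/\log^2n\ge n^{1/2-\epsilon}.\qquad ∎$$

Since $\epsilon$ is arbitrary in Theorems 1–3, they answer the question of Section 1.

**Corollary 2.** *Let $M\to\infty$ with $M+1$ prime, and let $2\le K\le N$ depend arbitrarily on $M$. Let $e^*$ be the infimum of the worst-case mean error on $K$-sparse pairs, taken either over seeds of $\mathbf D\Phi\mathbf R$ or over all random matrices. Then $e^*=M^{-1+o(1)}$ if and only if $K=o(\log M)$. If $K/\log M\to\infty$, then $e^*=M^{-1/2+o(1)}$.*

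### 4.2 Comparison with Previous Methods

The Gaussian seed cannot beat the square-root rate even on the pair $\mathbf e_0,\mathbf e_1$. Given $\mathbf R$, there is a shift $t$ such that
$$\mathcal H_M-\frac12=\pm\frac1{2M}\sum_j\operatorname{sign}(d_j)\operatorname{sign}(d_{j+t}).$$
This is a polynomial of degree at most two in independent signs, with second moment at least $1/(4M)$. By hypercontractivity for such polynomials, its mean modulus is $\Omega(M^{-1/2})$. Table 1 summarizes the comparison.

**Table 1.** Worst-case mean absolute error and computation cost. The bound of [10] also holds uniformly over pairs.

| Method | Data | Error | Computation |
|---|---|---|---|
| Gaussian matrix [2] | $K$-sparse | $\Theta(M^{-1/2})$ | $O(MN)$ |
| Gaussian seed [1] | $K$-sparse | $\Omega(M^{-1/2})$ | $O(N+M\log M)$ |
| Jittered hyperplanes [10] | known support of size $K$ | $O_K(M^{-\frac12-\frac1{2K-2}}\sqrt{\log M})$ | $O(MK)$ |
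| Seed (4) | $K$-sparse | $\le C^KM^{-1+\epsilon}$ | $O(N+M\log M)$ |
| Seed (4) | arbitrary | $\le CM^{-1/2+\epsilon}$ | $O(N+M\log M)$ |

A mean squared error analysis cannot detect this gain. If $N\ge2M$, then $\Phi\mathbf{Re}_0=\Phi\mathbf{Re}_1$ with probability at least $1/(4M)$. Every seed therefore has mean squared error at least $1/(16M)$ on this pair. The same event contributes only $O(1/M)$ to the mean absolute error.

## 5. Conclusions and Future Works

Changing only the seed of the circulant downsampled matrix nearly squares its mean error on very sparse data, at no additional embedding cost. The resulting exponent is optimal among all projection matrices both when $K\ll\log M$ and when $K\gg\log M$.

The results are asymptotic. Our constants grow quickly as $\epsilon$ decreases, and we make no claim about performance at practical code lengths. It remains open to determine the exponent when $K$ is a constant multiple of $\log M$, and to decide whether $M^\epsilon$ can be replaced by a power of $\log M$ for fixed $K$.
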